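\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,lmodern,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Training bilinear recurrent networks in polynomial time\\ for Lipschitz semi linear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a training algorithm with a global guarantee for semi-linear PDEs with bounded data, a driver that is Lipschitz in the solution and its gradient, and a forward process that can be simulated. It trains a recurrent network that is linear in its memory, by diagonalizations instead of gradient descent, from two inner samples per outer point. Its cost is polynomial in the dimension, a prescribed network size and $1/\varepsilon$. It returns a polynomially larger network whose error is that of the best network of the prescribed size, up to $\varepsilon$ and a factor depending only on the Lipschitz constant and the maturity. For constant coefficients it also matches, in the same sense, the best feed forward network with one hidden layer and polynomially bounded width and weights. Under a standard lattice hardness assumption, neither guarantee can be obtained from the terminal values of independent trajectories, which are the data of the original Deep BSDE method.
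\end{abstract}

\section{Introduction}

We consider, for a large dimension $d$, the semi-linear equation
\begin{align}
-\partial_t u-\mathcal L u=f(t,x,u,\sigma^\top Du),\qquad u(T,\cdot)=g,\qquad t<T,\ x\in\R^d.
\label{eq:pde}
\end{align}
Here $\mathcal Lu=\frac12\Tr(\sigma\sigma^\top D^2u)+\mu\cdot Du$ is the generator of the forward process
\begin{align}
X_t=x_0+\int_0^t\mu(s,X_s)\,ds+\int_0^t\sigma(s,X_s)\,dW_s,
\label{eq:sde}
\end{align}
and $W$ is a $d$-dimensional Brownian motion with filtration $(\Fc_t)$.

Grids being out of reach, three families of probabilistic methods are in use.
\begin{itemize}
\item Regression methods \cite{GLW05,BD07,BL14,CCFZ23} project on a linear space chosen in advance, as do random feature methods for linear equations \cite{Gon23}. Each projection is easy to compute, but a fixed space cannot in general match networks with one hidden layer \cite{Bar93}.
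\item Nonlinear Monte Carlo methods compute the solution at one point at polynomial cost. This is proved in \cite{HJKNW20} for drivers independent of the gradient, in \cite{HJK22} under a summability condition on the Lipschitz constants, and in \cite{BDFJK26} for heat equations whose driver has a Lipschitz derivative. When the data are given as networks, estimators of the first kind can be rewritten as networks of polynomial size \cite{HJKN20}. These networks are assembled from the weights of the data and are not learned.
\item Machine learning methods minimize a loss over a nonlinear class. They include the Deep BSDE method \cite{HJE18}, backward schemes \cite{HPW20}, deep Picard iteration \cite{HHLZ24} and tensor train solvers \cite{RSN21,BEST23}. Chan-Wai-Nam, Mikael and Warin \cite{CMW19} contributed two ideas: networks with a memory, and a fixed point loss computed with inner samples. The general error bounds for neural schemes, such as those of \cite{HL20,HPW20}, suppose that the optimizer reaches a small loss or a global minimum.
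\end{itemize}

The missing step is the training. The risk of a local minimum is left open in \cite{CMW19}, and \cite{BDFJK26} still records the absence of a proof that deep learning methods avoid the curse of dimensionality. We address the following question: if a small network approximates the solution, can a comparable network be found in polynomial time? The two ideas of \cite{CMW19}, which are used separately there, give a positive answer when they are combined.

Our results are the following.
\begin{itemize}
\item We give a polynomial time algorithm for recurrent networks that are linear in their memory. It applies to bounded data, any Lipschitz constant, any maturity and any forward process that can be simulated. With $N$ time steps and a memory of size $Nr$, it attains the best error of the networks with memory $r$, up to $\varepsilon$ and a factor depending only on the Lipschitz constant and $T$ (Theorem \ref{thm:main}).
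\item For constant coefficients, it competes in the same way with networks having one hidden layer and Lipschitz activations, at a cost polynomial in their width and weights (Corollary \ref{cor:shallow}).
\item For the heat operator, a driver $f(u,Du)$ that is bounded and analytic in a strip, and a terminal condition with suitably summable Fourier coefficients, no hypothesis on the solution is needed. Accuracy $\varepsilon$ is reached at cost $Cd^4\varepsilon^{-C}$, training included (Corollary \ref{cor:analytic}).
\item If the continuous learning with errors problem is hard, the first two guarantees are impossible for algorithms that see $g$ only at the end of independent trajectories, whatever the architecture and the optimizer (Proposition \ref{prop:hard}).
\end{itemize}
To our knowledge the first is the first training guarantee of this kind over a nonlinear class for general Lipschitz drivers.

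Several ingredients come from elsewhere. Our networks are tensor trains in time, or weighted automata \cite{RLP19}, and the sequence of diagonalizations is a form of the TT-SVD \cite{Ose11}. Larger ranks are known to give nearly optimal approximations of explicit tensors \cite{MWZ24} and of quantum states \cite{BBK25}; these are the closest precedents for Proposition \ref{prop:pass}. Estimating a squared conditional expectation from two samples with a common part is the device of \cite{KM93}, and conditional samples are used in \cite{KKMZ23} to learn hidden Markov models. What we add is a version for adapted processes that needs only forward simulation and can be iterated through a Picard scheme whose iterates need not be close to any small network. For comparison, the algorithms known to us that learn one hidden layer from queries under a Gaussian law either need a target that is exactly a network \cite{CKM21}, or have a cost exponential in the number of neurons and in $1/\varepsilon$ \cite{DKK24}.

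\section{Existing machine learning algorithms}

Let $\mathbb H$ be the space of progressively measurable processes $U=(Y,Z)$ with values in $\R\times\R^d$ such that
\[
\norm{U}^2:=\E\int_0^T|U_t|^2\,dt<\infty .
\]
All vector norms are Euclidean. For bounded data and $U\in\mathbb H$, let $\Tc U=(\bar Y,\bar Z)\in\mathbb H$ be defined by
\begin{align}
\bar Y_t=g(X_T)+\int_t^T f(s,X_s,U_s)\,ds-\int_t^T\bar Z_s\cdot dW_s .
\label{eq:picard}
\end{align}
For a Lipschitz driver, $\Tc$ has a unique fixed point $U^*=(Y^*,Z^*)$, the solution of the BSDE \cite{PP90}. When \eqref{eq:pde} has a classical solution with suitable growth, $U^*_t=(u,\sigma^\top Du)(t,X_t)$. We take $U^*$ as the object to be computed and assume no smoothness.

The Deep BSDE method \cite{HJE18} represents $Z$ by a network, integrates $Y$ forward and minimizes $\E|Y_T-g(X_T)|^2$. Its data are independent trajectories and their terminal values $g(X_T)$.

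The fixed point method of \cite{CMW19} represents the pair $(Y,Z)$ by a network. With exact expectations, and up to normalization, its loss is
\begin{align}
\ell(U):=\norm{U-\Tc U}^2 .
\label{eq:loss}
\end{align}
To evaluate $\Tc U$ at an outer point $(t,X_t)$, it launches inner trajectories from that point. It correlates their payoffs with $1+d$ weights: the constant for $\bar Y$ and the Malliavin weights for $\bar Z$. Our algorithm uses data of the same kind, with fresh inner samples, and learns further weights.

\section{A network architecture with a linear memory}

Let $h=T/N$, $t_i=ih$ and $\xi_{i+1}=(W_{t_{i+1}}-W_{t_i})/\sqrt h\in\R^d$. We write $\xi^1_i,\dots,\xi^d_i$ for the coordinates of $\xi_i$ and set $\xi_i^0=1$. A \emph{bilinear recurrent network} is a process
\begin{align}
m_{i+1}=\sum_{a=0}^d\xi^a_{i+1}\,\mathsf A^a_i\,m_i,\qquad U_t=\mathsf C_i\,m_i\quad\text{for }t\in[t_i,t_{i+1}).
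\label{eq:net}
\end{align}
The parameters are the vector $m_0$ and the matrices $\mathsf A_i^a$ and $\mathsf C_i$, on which no bound is imposed. As in the LSTM networks of \cite{CMW19}, a memory $m_i$ is carried along the trajectory and is multiplied by gates that depend on the input. The difference is that \eqref{eq:net} is linear in $m_i$. It is still a polynomial of high degree in the parameters.

Let $\Rc(N,r)$ be the set of these networks for which every $m_i$ has dimension at most $r$. They have $O(Ndr^2)$ parameters. The best error in this class is
\[
\Ec(N,r):=\inf_{b\in\Rc(N,r)}\norm{b-U^*}.
\]
The following proposition, proved in Section \ref{app:ridge}, shows that the class approximates sums of ridge functions.

\begin{proposition}
\label{prop:ridge}
Let $v_1,\dots,v_q$ be unit vectors of $\R^d$. Let $V_t=\sum_{l=1}^q\chi_{i,l}(v_l\cdot W_{t_i})$ for $t\in[t_i,t_{i+1})$, where the functions $\chi_{i,l}:\R\to\R^{1+d}$ satisfy $\sum_l\mathrm{Lip}(\chi_{i,l})\le B$ for every $i$. Then there is $b\in\Rc(N,1+q\lfloor\sqrt N\rfloor)$ with $\norm{b-V}\le BTN^{-1/4}$.
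\end{proposition}

\section{A new machine learning algorithm}

The algorithm has integer parameters $N,r,n,k$ and a parameter $\beta>0$. We set $w_i=he^{\beta t_i}$.

\subsection{One backward pass}

A pass takes a network $U$ and returns a network $U^+\in\Rc(N,Nr)$. For $j=N-1,\dots,0$ it computes a matrix $Q_j$ of size $r_j\times p_j$, where
\[
r_N=0,\qquad p_j=(1+d)(1+r_{j+1}),\qquad r_j=\min(p_j,Nr).
\]
Stage $j$ uses fresh samples and has four steps.
\begin{enumerate}
\item Simulate $n$ independent outer trajectories up to $t_j$. Continue each of them up to $T$ in two independent ways. Run the network $U$ along all these trajectories.
\item On each continuation, draw an independent date $\tau$ uniformly in $[t_j,T]$ and set $F=(T-t_j)f(\tau,X_\tau,U_\tau)$. For $j\le i<N$, form the label
\begin{align}
\Phi_i=\Big(g(X_T)+\min\big(1,\tfrac{(\tau-t_i)_+}{h}\big)F,\ \ \big(g(X_T)+1_{\tau>t_i}F\big)\frac{\xi_{i+1}}{\sqrt h}\Big)\in\R^{1+d}.
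\label{eq:label}
\end{align}
\item On each continuation, compute for $i=N-1,\dots,j$ the vector
\begin{align}
\gamma_i=\big(\sqrt{w_i}\,\Phi_i,\ \xi^0_{i+1}Q_{i+1}\gamma_{i+1},\ \dots,\ \xi^d_{i+1}Q_{i+1}\gamma_{i+1}\big)\in\R^{p_i}.
\label{eq:gamma}
\end{align}
Only the first block is present when $i=N-1$.
\item Let $\gamma^{(s)}$ and $\tilde\gamma^{(s)}$ be the two values of $\gamma_j$ attached to the outer trajectory $s$, and let
\[
\widehat G_j=\frac1{2n}\sum_{s=1}^n\big(\gamma^{(s)}\tilde\gamma^{(s)\top}+\tilde\gamma^{(s)}\gamma^{(s)\top}\big).
\]
The rows of $Q_j$ are orthonormal eigenvectors of $\widehat G_j$ for its $r_j$ largest eigenvalues.
\end{enumerate}
The network $U^+$ is read from these matrices. We cut $Q_j^\top$ into blocks of rows as in \eqref{eq:gamma} and set
\begin{align}
Q_j^\top=\begin{pmatrix}\sqrt{w_j}\,\mathsf C_j\\ \mathsf A^0_j\\ \vdots\\ \mathsf A^d_j\end{pmatrix},\qquad m_0=Q_0\,\widehat c,\qquad \widehat c=\frac1n\sum_{s=1}^n\gamma^{(s)}\ \text{ at stage }0 .
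\label{eq:read}
\end{align}

In words, the weights retained at $t_{j+1}$ are multiplied by the coordinates of one more increment. The pass keeps the combinations whose conditional correlation with the labels has the largest mean square over the outer points. This mean square can be large even when the unconditional correlation vanishes, and two inner samples estimate it without bias.

\subsection{The complete scheme}

Start from $U^0=0$, let $U^{l+1}=(U^l)^+$ and return $\widehat U=U^k$. As in the post-processing of \cite{CMW19}, the value $Y_0^*=u(0,x_0)$ is then estimated separately. The estimate $\widehat Y_0$ is the mean of $g(X_T)+Tf(\tau,X_\tau,\widehat U_\tau)$ over $n$ new trajectories, with $\tau$ uniform in $[0,T]$.

\subsection{Convergence and complexity}

We work under two assumptions.

\begin{assumption}
\label{ass:data}
The functions $f$ and $g$ are Borel, $\norm g_\infty+T\norm f_\infty\le M$ for some $M\ge1$, and
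\[
|f(t,x,p)-f(t,x,p')|\le K|p-p'|\qquad\text{for all }t,\ x\text{ and }p,p'\in\R^{1+d}.
\]
\end{assumption}

\begin{assumption}
\label{ass:sim}
Equation \eqref{eq:sde} has a unique strong solution from every starting point $(t,x)$, and from such a point the pair $(X,W)$ can be simulated at finitely many given dates.
\end{assumption}

The algorithm accesses $f$ and $g$ only through their values. Its cost is the number of trajectories, evaluations and real arithmetic operations. Diagonalizing a symmetric $p\times p$ matrix is counted as $O(p^3)$ operations. From now on
\[
\beta=2+44K^2,\qquad N\ge\beta T .
\]
We use the norm $\norm U_w^2=\sum_ie^{\beta t_i}\,\E\int_{t_i}^{t_{i+1}}|U_t|^2dt$, which satisfies $\norm U\le\norm U_w\le e^{\beta T/2}\norm U$. The norm of a trained network refers to a Brownian motion independent of the training samples, and $\mathbf E$ denotes the expectation over these samples.

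The central fact is that a pass behaves almost like the projection on a convex set containing $\Rc(N,r)$. The target $\Tc U$ is not supposed to be close to this class.

\begin{proposition}
\label{prop:pass}
Suppose that Assumptions \ref{ass:data} and \ref{ass:sim} hold. Let $\varepsilon\in(0,1]$ and $n\ge M^4d^2N^6r^3\varepsilon^{-4}$. For every network $U$ and every $b\in\Rc(N,r)$,
\[
\big(\mathbf E\norm{U^+-b}_w^2\big)^{1/2}\le2\norm{\Tc U-b}_w+7e^{\beta T/2}\varepsilon .
\]
\end{proposition}

\begin{theorem}
\label{thm:main}
Suppose that Assumptions \ref{ass:data} and \ref{ass:sim} hold. Let $N\ge\beta T$, $r\ge1$ and $\varepsilon\in(0,1]$, and take
\[
n=\lceil M^4d^2N^6r^3\varepsilon^{-4}\rceil,\qquad k=\big\lceil\log_2(M\sqrt{1+T}/\varepsilon)\big\rceil .
\]
The algorithm uses $O(knN)$ trajectories and evaluations of $f$ and $g$, and $O(knd^2N^4r^2)$ arithmetic operations. It returns $\widehat U\in\Rc(N,Nr)$ with
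\begin{align}
\big(\mathbf E\norm{\widehat U-U^*}^2\big)^{1/2}\le e^{\beta T/2}\big(6\,\Ec(N,r)+15\,\varepsilon\big).
\label{eq:main}
\end{align}
Moreover, with a constant $C$ depending only on $K$ and $T$,
\[
\mathbf E\,\ell(\widehat U)\le C\Big(\inf_{b\in\Rc(N,r)}\ell(b)+\varepsilon^2\Big),\qquad
\mathbf E|\widehat Y_0-Y_0^*|^2\le C\big(\Ec(N,r)^2+\varepsilon^2\big).
\]
\end{theorem}

The proofs are in Sections \ref{app:pass} and \ref{app:main}. They need no spectral gap and no initialization close to the solution.

\begin{remark}
The proofs also apply when $X$ is the continuous Euler scheme on a refinement of the grid. Then $U^*$ is the solution of the BSDE driven by that scheme.
\end{remark}

\begin{remark}
Since the cost is polynomial in $M$, unbounded data can be clipped at a level $R$. Suppose that $\E|g(X_T)|^4+\E\int_0^T|f(t,X_t,U^*_t)|^4dt\le L^4$. The usual stability estimate \cite{EPQ97} and the inequality $(|a|-R)_+\le a^2/R$ show that clipping moves $U^*$ by at most $CL^2/R$, with $C$ depending only on $K$ and $T$.
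\end{remark}

\section{Results on some classes of equations}

\subsection{Solutions close to a network with one hidden layer}

Suppose that $\mu$ and $\sigma$ are constant. Let $\Kc(q,B)$ be the set of processes
\[
\sum_{l=1}^q\theta_l\,\chi_l(a_lt+\alpha_l\cdot X_t+c_l)\qquad\text{with}\qquad\sum_{l=1}^q|\theta_l|\big(|a_l+\alpha_l\cdot\mu|+|\sigma^\top\alpha_l|\big)\le B,
\]
where $\theta_l\in\R^{1+d}$ and the activations $\chi_l:\R\to\R$ are $1$-Lipschitz. This covers the sigmoid networks in the convergence analysis of \cite{CMW19}, as well as ReLU, ELU and tanh units.

\begin{corollary}
\label{cor:shallow}
Suppose that Assumption \ref{ass:data} holds and that $\mu$ and $\sigma$ are constant. For $q,B\ge1$ and $\varepsilon\in(0,1]$, run the algorithm of Theorem \ref{thm:main} with $N=\lceil\max(\beta T,B^4\varepsilon^{-4})\rceil$ and $r=1+q\lfloor\sqrt N\rfloor$. Then
\[
\big(\mathbf E\norm{\widehat U-U^*}^2\big)^{1/2}\le C\Big(\inf_{V\in\Kc(q,B)}\norm{V-U^*}+\varepsilon\Big),
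\]
and the cost is at most $C(dqBM/\varepsilon)^c$. Here $c$ is an absolute constant and $C$ depends only on $K$ and $T$.
\end{corollary}

The algorithm is told neither the directions $\alpha_l$ nor the activations. For this class of equations, any theorem giving approximation by such networks without the curse of dimensionality therefore yields a training procedure without it.

\subsection{Analytic non-linearities}

In the next result all the hypotheses bear on the data.

\begin{corollary}
\label{cor:analytic}
Let $X=x_0+W$ and $L\ge1$. Suppose that $f=f(y,z)$ extends to a holomorphic function bounded by $L$ on $\{p\in\mathbb C^{1+d}:|\mathrm{Im}\,p|<1/L\}$, and that
\[
g(x)=\sum_{l\ge1}\theta_l\cos(\alpha_l\cdot x+c_l),\qquad\sum_{l\ge1}|\theta_l|(1+|\alpha_l|)^2\le L .
\]
For every $\varepsilon\in(0,1]$, with parameters depending only on $(d,\varepsilon,L,T)$, the algorithm achieves $\mathbf E\norm{\widehat U-U^*}^2\le\varepsilon^2$ at cost at most $Cd^4\varepsilon^{-C}$. The memory of $\widehat U$ is at most $C\varepsilon^{-C}$. The constant $C$ depends only on $L$ and $T$.
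\end{corollary}

An example is $f(y,z)=\sin y-|z|^2/(1+|z|^2)$. There is no smallness condition on $T$ or $g$, and the coefficients of $g$ are unknown to the algorithm.

\subsection{Comparison with Deep BSDE}

Take $T=1$, $X=W$, $f=0$ and, for a unit vector $v$, the square wave
\begin{align}
g_v(x)=\sign\sin\big(2\pi\sqrt d\,v\cdot x\big),
\label{eq:wave}
\end{align}
with the convention $\sign0=1$. This is a high frequency relative of the oscillating test cases of \cite{CMW19}.

By a \emph{solver on independent trajectories} we mean a randomized algorithm of the following form, running in time polynomial in $d$. It chooses a time grid and receives independent trajectories of $W$ on this grid, with their values $g(W_1)$. It returns a control $\widehat Z$ that is constant on each interval of the grid. The value $\widehat Z_{t_i}$ must be computable in polynomial time from the trajectory up to $t_i$, without access to $g$. This covers Deep BSDE with any polynomial time optimizer and any architecture, recurrent or not, that is not fed with $g(X_t)$.

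\begin{assumption}[continuous learning with errors]
\label{ass:clwe}
Let $v$ be uniform on the unit sphere and fixed across samples. In each sample let $x\sim\mathcal N(0,I_d)$ and $e\sim\mathcal N(0,1)$ be independent. For every $c>0$, no randomized polynomial time algorithm distinguishes, with advantage $1/8$ for all large $d$, independent samples $(x,\sqrt d\,v\cdot x+d^{-c}e\bmod1)$ from samples whose second entry is uniform and independent of $x$.
\end{assumption}

Bruna, Regev, Song and Tang \cite{BRST21} proved that if this assumption fails, worst case lattice problems can be approximated within polynomial factors in quantum polynomial time. In their normalization the frequency is $\sqrt{2\pi d}$, which exceeds their threshold $2\sqrt d$. As in their work, time is counted here in bit operations, and real inputs are read to polynomially many digits.

\begin{proposition}
\label{prop:hard}
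Consider the equations with terminal conditions \eqref{eq:wave}.
\begin{enumerate}
\item For every $v$ and $\varepsilon\in(0,1]$, the solution $U^*$ is within $\varepsilon$ of a sigmoid network in $\Kc(q,B)$, with $q,B\le(2d/\varepsilon)^c$ for an absolute constant $c$. Our algorithm therefore solves these equations at a cost polynomial in $d$ and $1/\varepsilon$.
\item Under Assumption \ref{ass:clwe}, no solver on independent trajectories achieves $\mathbf E\,\E\int_0^1|\widehat Z_t-Z^*_t|^2dt\le1/4$ for all $v$ and all large $d$.
\end{enumerate}
\end{proposition}

For comparison, the control $\widehat Z=0$ has squared error $1$. The second part adapts the reduction of \cite{SZB21} for periodic neurons, the noise being removed by rounding as in \cite{BPR12}.

\section{Discussion}

\paragraph{\emph{Deep BSDE} type algorithms.} Under Assumption \ref{ass:clwe}, the difficulty of training can come from the data themselves, and then no change of optimizer removes it. Proposition \ref{prop:hard} does not cover networks that receive $g(X_t)$ as an input. The networks without this input are those that fail most often in the experiments of \cite{CMW19}, but we do not prove that the two facts are related.

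\paragraph{The new algorithm.} One level of nesting with two inner samples is enough to minimize the loss \eqref{eq:loss} globally, up to a constant factor and $\varepsilon^2$, when the memory is enlarged by a factor $N$. For given $N$ and $r$, the size of the result does not depend on the number of samples, and evaluating it requires no call to $f$ or $g$.

\paragraph{Limitations.} The exponents are large, the constant in \eqref{eq:main} is exponential in $(1+K^2)T$, and we report no numerical experiments. The theorem says nothing about gradient descent. It does not compete with general deep networks or LSTMs, and we do not expect that an algorithm using only values of $g$ can, since such networks compute pseudorandom functions. The comparison with one hidden layer is proved only for constant coefficients.

\appendix
\section{Supplementary materials}

\subsection{Demonstration of Proposition \ref{prop:ridge}}
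\label{app:ridge}

Let $J=\lfloor\sqrt N\rfloor$. Fix a unit vector $v$, let $\eta_i=v\cdot\xi_i$, and let $s_{k,i}$ be the elementary symmetric polynomial of degree $k$ in $\eta_1,\dots,\eta_i$. We have $s_{0,i}=1$ and
\[
s_{k,i+1}=s_{k,i}+\eta_{i+1}s_{k-1,i}.
\]
Hence the constant and the polynomials of degrees $1,\dots,J$ for the $q$ directions form a memory of type \eqref{eq:net}, of dimension $1+qJ$.

Let $\chi:\R\to\R^{1+d}$ have Lipschitz constant $\kappa$. For $i=0$, the variable $\chi(v\cdot W_{t_i})$ is constant. For $i\ge1$, put $S=(\eta_1+\dots+\eta_i)/\sqrt i$ and expand in normalized Hermite polynomials:
\[
\chi(v\cdot W_{t_i})=\chi(\sqrt{t_i}\,S)=\sum_{k\ge0}a_kH_k(S),\qquad\sum_kk|a_k|^2=t_i\,\E|\chi'(\sqrt{t_i}\,S)|^2\le t_i\kappa^2 .
\]
Project on the functions that are affine in each of $\eta_1,\dots,\eta_i$. The generating function $e^{\lambda S-\lambda^2/2}$ is sent to $\prod_{l\le i}(1+\lambda\eta_l/\sqrt i)$. So $H_k(S)$ is sent to $\sqrt{k!}\,i^{-k/2}s_{k,i}$, whose squared norm is
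\[
k!\binom ik i^{-k}\ge1-\frac{k(k-1)}{2i}.
\]
The residuals for different $k$ lie in different Wiener chaoses and are orthogonal. Keeping the projections of degree at most $J$ therefore gives a mean square error at most
\[
\sum_{k\le J}\frac{k(k-1)}{2i}|a_k|^2+\sum_{k>J}|a_k|^2\le t_i\kappa^2\max\Big(\frac{J-1}{2i},\frac1{J+1}\Big)\le\frac{\kappa^2T}{\sqrt N}.
\]
We add the $q$ terms by the triangle inequality and integrate in time. \hfill$\square$

\subsection{Demonstration of Proposition \ref{prop:pass}}
\label{app:pass}

In this section $\mathbb H$ carries the norm $\norm\cdot_w$, with inner product $\langle\cdot,\cdot\rangle$, and $H=\Tc U=(\bar Y,\bar Z)$. In Steps 1 to 4 the training samples are fixed.

\paragraph{Step 1: orthonormal families.} Call a process of $\mathbb H$ a \emph{future of date $j$} if it vanishes before $t_j$ and depends only on $\xi_{j+1},\dots,\xi_N$. It is then independent of $\Fc_{t_j}$. We define families $\phi_j$ and $\psi_j$ of such processes, of sizes $p_j$ and $r_j$. The family $\psi_N$ is empty. Given $\psi_{j+1}$, the family $\phi_j$ consists, in the order used in \eqref{eq:gamma}, of
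\[
w_j^{-1/2}\,\mathbf e_a\,1_{[t_j,t_{j+1})}\quad(0\le a\le d),\qquad\xi^a_{j+1}\psi^l_{j+1}\quad(0\le a\le d,\ 1\le l\le r_{j+1}),
\]
where $(\mathbf e_a)$ is the canonical basis of $\R^{1+d}$. We set $\psi_j=Q_j\phi_j$. The variables $\xi^a_{j+1}$ are orthonormal and independent of $\psi_{j+1}$, and $Q_j$ has orthonormal rows. By induction both families are orthonormal.

For a vector $m$ we have $m\cdot\psi_j=(Q_j^\top m)\cdot\phi_j$. By \eqref{eq:read}, this process equals $\mathsf C_jm$ on $[t_j,t_{j+1})$ and $(\sum_a\xi^a_{j+1}\mathsf A_j^am)\cdot\psi_{j+1}$ afterwards. Hence
\begin{align}
U^+=(Q_0\widehat c\,)\cdot\psi_0 .
\label{eq:output}
\end{align}

\paragraph{Step 2: a chain of projections.} By independence, $\theta\mapsto\theta\cdot\phi_j$ is an isometry from $L^2(\Fc_{t_j};\R^{p_j})$ into $\mathbb H$. Its adjoint $c_j$ is given by
\begin{align}
c_j^\alpha(V)=\E\Big[\sum_{i\ge j}e^{\beta t_i}\int_{t_i}^{t_{i+1}}V_t\,dt\cdot\phi^\alpha_j(t_i)\,\Big|\,\Fc_{t_j}\Big],
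\label{eq:adjoint}
\end{align}
and satisfies $\E|c_j(V)|^2\le\norm V_w^2$.

Let $S_j'$ be the closed subspace of processes that are arbitrary before $t_j$ and equal to $\theta\cdot\phi_j$ afterwards, for some $\Fc_{t_j}$-measurable $\theta$. Define $S_j$ in the same way with $\psi_j$, and let $S_N=\mathbb H$. Then $S_j\subset S'_j\subset S_{j+1}$, and $S_0$ is the linear span of $\psi_0$. Let $\Pi_j$ and $\Pi'_j$ be the orthogonal projections on $S_j$ and $S'_j$, and let $R_j=I-Q_j^\top Q_j$. We have
\begin{align}
(\Pi'_j-\Pi_j)V=\big(R_jc_j(V)\big)\cdot\phi_j,\qquad\Pi_0V=\big(Q_0c_0(V)\big)\cdot\psi_0 .
\label{eq:proj}
\end{align}

Let $\tilde m_j$ be the memory of the competitor $b$. By \eqref{eq:net}, after $t_j$ the process $b$ is a combination of at most $r$ futures of date $j$, with coefficients $\tilde m_j$. Therefore $c_j(b)=\mathsf D_j\tilde m_j$ for a deterministic matrix $\mathsf D_j$. In particular $c_j(b)$ takes its values in a deterministic subspace $E_j$ of dimension at most $r$.

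The process $\Pi_{j+1}b$ coincides with $b$ on $[t_j,t_{j+1})$, where it is constant and $\Fc_{t_j}$-measurable. If $j+1<N$, it equals $(Q_{j+1}\mathsf D_{j+1}\tilde m_{j+1})\cdot\psi_{j+1}$ after $t_{j+1}$, and $\tilde m_{j+1}$ is affine in $\xi_{j+1}$ with $\Fc_{t_j}$-measurable coefficients. Thus $\Pi_{j+1}b\in S'_j$, that is $\Pi_{j+1}b=\Pi'_jb$. We obtain the orthogonal decomposition
\begin{align}
b-\Pi_0b=\sum_{j=0}^{N-1}(\Pi'_j-\Pi_j)b .
\label{eq:decomp}
\end{align}

\paragraph{Step 3: the discarded directions.} Let $G_j=\E[c_j(H)c_j(H)^\top]$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\dots\ge0$, completed by zeros, and those of $\widehat G_j$ by $\widehat\lambda_1\ge\widehat\lambda_2\ge\dots$. Let $\Delta_j$ be the Frobenius norm of $\widehat G_j-G_j$.

Let $P$ be the orthogonal projector on $E_j^\perp$. Since $Pc_j(b)=0$, Ky Fan's principle gives
\[
\sum_{l>r}\lambda_l\le\Tr(PG_j)=\E|Pc_j(H-b)|^2\le\norm{H-b}_w^2 .
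\]
Cut the indices $r+1,\dots,Nr+r$ into $N$ consecutive blocks of length $r$. The last block has the smallest sum, so
\[
\lambda_{Nr+1}+\dots+\lambda_{Nr+r}\le\frac1N\norm{H-b}_w^2 .
\]
Let $P_j$ be the orthogonal projector on $R_jE_j$, and let $s\le r$ be its rank. If $p_j\le Nr$, then $P_j=0$. Otherwise its range is orthogonal to the first $Nr$ eigenvectors of $\widehat G_j$. Ky Fan's principle and the Hoffman--Wielandt inequality then give
\[
\Tr(P_jG_j)\le\Tr(P_j\widehat G_j)+\sqrt r\Delta_j\le\sum_{l=Nr+1}^{Nr+s}\widehat\lambda_l+\sqrt r\Delta_j\le\sum_{l=Nr+1}^{Nr+r}\lambda_l+2\sqrt r\Delta_j .
\]
Summing over $j$,
\begin{align}
\Lambda^2:=\sum_{j}\Tr(P_jG_j)\le\norm{H-b}_w^2+2\sqrt r\sum_j\Delta_j .
\label{eq:Lambda}
\end{align}

\paragraph{Step 4: the projection inequality.} By \eqref{eq:proj},
\[
\langle H,(\Pi'_j-\Pi_j)b\rangle=\E\big[P_jc_j(H)\cdot R_jc_j(b)\big]\le\Tr(P_jG_j)^{1/2}\,\norm{(\Pi'_j-\Pi_j)b}_w .
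\]
With \eqref{eq:decomp} and the Cauchy--Schwarz inequality, this gives $\langle H,b-\Pi_0b\rangle\le\Lambda\norm{b-\Pi_0b}_w$. On the other hand
\[
\langle H,b-\Pi_0b\rangle=\norm{b-\Pi_0b}_w^2+\langle(I-\Pi_0)(H-b),\,b-\Pi_0b\rangle .
\]
Hence $\norm{b-\Pi_0b}_w\le\Lambda+\norm{(I-\Pi_0)(H-b)}_w$. By Pythagoras' theorem and the triangle inequality in $\R^2$,
\[
\norm{\Pi_0H-b}_w=\big(\norm{\Pi_0(H-b)}_w^2+\norm{b-\Pi_0b}_w^2\big)^{1/2}\le\norm{H-b}_w+\Lambda .
\]
Together with \eqref{eq:output}, \eqref{eq:proj} and \eqref{eq:Lambda}, this yields
\begin{align}
\norm{U^+-b}_w\le2\norm{H-b}_w+\Big(2\sqrt r\sum_j\Delta_j\Big)^{1/2}+|\widehat c-c_0(H)| .
\label{eq:det}
\end{align}

\paragraph{Step 5: the sampling errors.} Condition on the stages after $j$, so that $\phi_j$ is fixed. Write $f_s=f(s,X_s,U_s)$. From \eqref{eq:picard}, Fubini's theorem and It\^o's isometry,
\begin{align*}
\E\Big[\frac1h\int_{t_i}^{t_{i+1}}\bar Y_t\,dt\,\Big|\,\Fc_{t_i}\Big]&=\E\Big[g(X_T)+\int_{t_i}^T\min\Big(1,\frac{s-t_i}h\Big)f_s\,ds\,\Big|\,\Fc_{t_i}\Big],\\
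\E\Big[\frac1h\int_{t_i}^{t_{i+1}}\bar Z_t\,dt\,\Big|\,\Fc_{t_i}\Big]&=\E\Big[\Big(g(X_T)+\int_{t_i}^Tf_s\,ds\Big)\frac{\xi_{i+1}}{\sqrt h}\,\Big|\,\Fc_{t_i}\Big].
\end{align*}
The right hand sides are the two components of $\E[\Phi_i\,|\,\Fc_{t_i}]$. Backward induction in \eqref{eq:gamma} gives
\[
\gamma_j^\alpha=\sum_{i\ge j}w_i\,\Phi_i\cdot\phi_j^\alpha(t_i).
\]
Since $\phi^\alpha_j(t_i)$ is $\Fc_{t_i}$-measurable, comparison with \eqref{eq:adjoint} shows that $\E[\gamma_j\,|\,\Fc_{t_j}]=c_j(H)$. The two continuations are independent given the outer trajectory, so $\widehat G_j$ has mean $G_j$.

Write $\phi_j^\alpha(t_i)=(y,z)\in\R\times\R^d$. By \eqref{eq:label},
\[
|\Phi_i\cdot\phi_j^\alpha(t_i)|^2\le M^2(1+h^{-1})\big(y^2+(z\cdot\xi_{i+1})^2\big).
\]
The right hand side is independent of $\Fc_{t_j}$ and has mean $M^2(1+h^{-1})\E|\phi_j^\alpha(t_i)|^2$. Moreover $\sum_iw_i\E|\phi^\alpha_j(t_i)|^2=1$, $\sum_iw_i\le Te^{\beta T}$ and $T\le N$. By the Cauchy--Schwarz inequality,
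\[
\E\big[(\gamma_j^\alpha)^2\,\big|\,\Fc_{t_j}\big]\le e^{\beta T}M^2(T+N)\le2e^{\beta T}M^2N .
\]
As $p_j\le4dNr$, we get $\E[|\gamma_j|^2\,|\,\Fc_{t_j}]\le\Gamma:=8e^{\beta T}M^2dN^2r$. Using conditional independence again,
\[
\mathbf E\,\Delta_j^2\le\frac{\Gamma^2}n,\qquad\mathbf E\,|\widehat c-c_0(H)|^2\le\frac\Gamma n .
\]
The last two terms of \eqref{eq:det} thus have root mean squares at most
\[
\big(2\sqrt r\,N\Gamma n^{-1/2}\big)^{1/2}\le4e^{\beta T/2}\varepsilon\qquad\text{and}\qquad(\Gamma/n)^{1/2}\le3e^{\beta T/2}\varepsilon .
\]
This completes the proof. \hfill$\square$

\subsection{Demonstration of Theorem \ref{thm:main} and Corollary \ref{cor:shallow}}
\label{app:main}

Let $U,U'\in\mathbb H$. Let $(\delta Y,\delta Z)=\Tc U-\Tc U'$, and let $\delta f$ be the difference of the two drivers. It\^o's formula for $e^{\beta t}|\delta Y_t|^2$ gives
\[
\E\int_0^Te^{\beta t}\big(\beta|\delta Y_t|^2+|\delta Z_t|^2\big)dt\le\E\int_0^Te^{\beta t}\Big((\beta-1)|\delta Y_t|^2+\frac{|\delta f_t|^2}{\beta-1}\Big)dt .
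\]
Since $\beta h\le1$, we have $e^{\beta t_i}\le e^{\beta t}\le e\cdot e^{\beta t_i}$ on $[t_i,t_{i+1})$. Since $eK^2/(\beta-1)\le1/16$, we obtain
\begin{align}
\norm{\Tc U-\Tc U'}_w\le\tfrac14\norm{U-U'}_w .
\label{eq:contr}
\end{align}

Fix $b\in\Rc(N,r)$ and let $e_l=(\mathbf E\norm{U^l-U^*}_w^2)^{1/2}$. By \eqref{eq:contr},
\[
\norm{\Tc U^l-b}_w\le\tfrac14\norm{U^l-U^*}_w+\norm{b-U^*}_w .
\]
We apply Proposition \ref{prop:pass} conditionally on $U^l$ and use Minkowski's inequality:
\[
e_{l+1}\le\tfrac12e_l+3\norm{b-U^*}_w+7e^{\beta T/2}\varepsilon .
\]
We have $|Y^*_t|\le M$. Also $\E\int_0^T|Z^*_t|^2dt\le M^2$, because this is the variance of $g(X_T)+\int_0^Tf(t,X_t,U_t^*)dt$. So $e_0\le e^{\beta T/2}M\sqrt{1+T}$, and
\[
e_k\le e^{\beta T/2}\big(\varepsilon+6\norm{b-U^*}+14\varepsilon\big).
\]
Taking the infimum over $b$ gives \eqref{eq:main}.

For every $U$, inequality \eqref{eq:contr} gives $\frac34\norm{U-U^*}_w\le\norm{U-\Tc U}_w\le\frac54\norm{U-U^*}_w$. The bound on the loss follows. Given $\widehat U$, the estimate $\widehat Y_0$ has bias at most $K\sqrt T\norm{\widehat U-U^*}$ and variance at most $M^2/n\le\varepsilon^2$. The bound on $\widehat Y_0$ follows.

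Let $p=4dNr$, so that $p\le4n$. Each of the $kN$ stages uses $3n$ trajectories and $2n$ values of $f$ and of $g$. Running \eqref{eq:net} and \eqref{eq:gamma} takes $O(Np^2)$ operations per trajectory. Forming and diagonalizing $\widehat G_j$ takes $O(np^2+p^3)$. The total is $O(knN^2p^2)$, which proves the theorem.

For the corollary, let $V\in\Kc(q,B)$. Since $X_t=x_0+\mu t+\sigma W_t$ and $h\le1$, we have $\E|V_t-V_{t_i}|^2\le B^2h$ on $[t_i,t_{i+1})$. The step process $(V_{t_i})$ satisfies the hypothesis of Proposition \ref{prop:ridge}, with $v_l$ parallel to $\sigma^\top\alpha_l$. Hence
\[
\Ec(N,r)\le\norm{V-U^*}+2BTN^{-1/4}\le\norm{V-U^*}+2T\varepsilon ,
\]
and the theorem gives the error bound and the cost. \hfill$\square$

\subsection{Demonstration of Corollary \ref{cor:analytic}}

Here all constants depend only on $L$ and $T$. By changing the phases $c_l$ we may take $x_0=0$. By Cauchy's estimates, Assumption \ref{ass:data} holds with $K=L^2$ and $M=L(1+T)$. In view of Theorem \ref{thm:main}, it suffices to find $N,r\le C\varepsilon^{-C}$ with $\Ec(N,r)\le C\varepsilon$, and then to rescale $\varepsilon$. We continue the solution analytically in the amplitude of $g$ and truncate a power series after a conformal change of variable, as in \cite{Bar16}.

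\paragraph{Step 1: dependence on the amplitude.} Let $\mathcal B_0$ be the space of bounded uniformly continuous functions on $\R^d$ with the uniform norm. Let $\mathcal B_1\subset\mathcal B_0$ be the space of countable sums $\sum_\omega a_\omega e^{\mathrm i\omega\cdot x}$ with finite norm $\sum_\omega(1+|\omega|)|a_\omega|$. Values are in $\mathbb C$ or $\mathbb C^{1+d}$ according to the context. Let $P_s$ be the heat semigroup. The operator $(P_s,DP_s)$ has norm at most $1+s^{-1/2}$ on both spaces. This follows from Bessel's inequality in $\mathcal B_0$ and from $|\omega|e^{-s|\omega|^2/2}\le s^{-1/2}$ in $\mathcal B_1$. The pair $(g,Dg)$ has norm at most $L$ in both. Consider
\begin{align}
V(t)=\nu P_{T-t}(g,Dg)+\int_t^T(P_{s-t},DP_{s-t})f(V(s))\,ds .
\label{eq:mild}
\end{align}
For real $\nu$ and a large constant $\beta'$, the right hand side is a contraction on real valued functions for the norm $\sup_te^{\beta't}\norm{V(t)}_{\mathcal B_0}$. Its fixed point $V_\nu$ is bounded by $C(1+|\nu|)$. For bounded $\varphi$, the process $P_{s-t}\varphi(W_t)$ is a martingale in $t$ with integrand $DP_{s-t}\varphi(W_t)$. By the stochastic Fubini theorem, $U_t^*=V_1(t,W_t)$.

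At a real point, the Taylor term of degree $k$ of $f$ is bounded by $L^{k+1}$ on the unit ball. By polarization, the associated $k$-linear form has norm at most $L(eL)^k$. So for real $\nu_0$ and each $t$, the map $V\mapsto f(V_{\nu_0}(t)+V)$ is holomorphic and $4eL^2$-Lipschitz on the ball of radius $1/(2eL)$ of $\mathcal B_0$. When $\nu_0=0$ the same holds in $\mathcal B_1$, because $V_0(t)$ is constant in $x$ and the weight $1+|\omega|$ is submultiplicative.

Take $\beta'$ large enough that this Lipschitz constant gives a contraction factor $1/2$. For complex $\nu$, iterate \eqref{eq:mild} starting from $V_{\nu_0}$. There is a constant $\delta>0$ such that, for $|\nu-\nu_0|<\delta$, the iterates stay within $C|\nu-\nu_0|\le1/(4eL)$ of $V_{\nu_0}$ and converge uniformly. The limits are holomorphic in $\nu$ and equal $V_\nu$ for real $\nu$, so they agree on overlapping discs. Thus $\nu\mapsto V_\nu$ is holomorphic with values in $C([0,T];\mathcal B_0)$ on the strip $|\mathrm{Im}\,\nu|<\delta$, with norm at most $C(1+|\nu|)$. It is also holomorphic with values in $C([0,T];\mathcal B_1)$ on the disc $|\nu|<\delta$, with norm at most $C$.

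\paragraph{Step 2: approximation by ridge functions.} The map $\nu(\zeta)=\frac{2\delta}\pi\log\frac{1+\zeta}{1-\zeta}$ sends the unit disc onto the strip. It sends $\{|\zeta|\le1/2\}$ into $\{|\nu|<\delta\}$, and $\zeta_1=\tanh(\pi/(4\delta))$ to $1$. Write $V_{\nu(\zeta)}=\sum_k\zeta^kV^{(k)}$. Cauchy's estimates on the circles of radii $\sqrt{\zeta_1}$ and $1/2$ give, uniformly in $t$,
\[
\norm{V^{(k)}(t)}_{\mathcal B_0}\le C\zeta_1^{-k/2},\qquad\norm{V^{(k)}(t)}_{\mathcal B_1}\le C2^k .
\]
Truncate the series at $\zeta=\zeta_1$ after $C\log(2/\varepsilon)$ terms and take the real part. For every $t$, this gives a function $\sum_\omega\mathrm{Re}(a_\omega e^{\mathrm i\omega\cdot x})$ that is uniformly within $\varepsilon$ of $V_1(t)$, with $\sum_\omega(1+|\omega|)|a_\omega|\le B:=C\varepsilon^{-C}$.

At each date $t_i$ we use Maurey's sampling argument \cite{Bar93}. Draw $q_0=\lceil B^2/\varepsilon^2\rceil$ frequencies with probabilities proportional to $(1+|\omega|)|a_\omega|$, and average the corresponding terms divided by their probabilities. Each such term is a ridge function whose size and Lipschitz constant are at most $B$. Some draw therefore has error at most $\varepsilon$ in $L^2$ of the law of $W_{t_i}$. We apply Proposition \ref{prop:ridge} with the $Nq_0$ directions so obtained. With $r=1+Nq_0\lfloor\sqrt N\rfloor$, the step process $(U^*_{t_i})$ is within $2\sqrt T\varepsilon+BTN^{-1/4}$ of $\Rc(N,r)$.

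\paragraph{Step 3: regularity in time.} Let $\rho=h^{1/3}$, so that $h\le\rho\le1$. For $t\in[t_i,t_{i+1}]$, let $\widetilde V(t)$ be the right hand side of \eqref{eq:mild} for $\nu=1$ and $V=V_1$, with the integral restricted to $s\ge t_{i+1}+\rho$. Then $|V_1-\widetilde V|\le C\sqrt\rho$. On this interval $\widetilde V(t,W_t)$ is a martingale with integrand $D\widetilde V(t,W_t)$. By Bessel's inequality, the Frobenius norm of $D^2P_s\varphi$ is at most $\sqrt2\norm\varphi_\infty/s$. So the Frobenius norm of $D\widetilde V$ is at most $C/\rho$, and
\[
\big(\E|U^*_t-U^*_{t_i}|^2\big)^{1/2}\le C\big(\sqrt\rho+\sqrt h/\rho\big)\le Ch^{1/6}.
\]
The choice $N=\lceil\max(\beta T,\varepsilon^{-6},B^4\varepsilon^{-4})\rceil$ gives $\Ec(N,r)\le C\varepsilon$. \hfill$\square$

\subsection{Demonstration of Proposition \ref{prop:hard}}

The variable $\sqrt d\,v\cdot W_1$ is Gaussian with variance $d\ge1$. Its fractional part therefore has a density bounded by $2$.

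\paragraph{First part.} Here ``polynomial'' means bounded by an absolute power of $2d/\varepsilon$. Truncate the Fourier series of the square wave at order $J$. The mean square error on $g_v(W_1)$ is $O(1/J)$. By Jensen's inequality and It\^o's isometry, so is the squared error on $U^*$. With $J$ of order $\varepsilon^{-2}$, it remains to approximate, along $x=W_t$,
\[
\sum_{k\le J,\ k\text{ odd}}\frac4{\pi k}\,e^{-2\pi^2k^2d(1-t)}\Big(\sin(2\pi k\sqrt d\,v\cdot x),\ 2\pi k\sqrt d\cos(2\pi k\sqrt d\,v\cdot x)\,v\Big).
\]
Extend each time factor to an even function of period $2$. It has a polynomial Lipschitz constant, so a Fej\'er mean of polynomial degree approximates it uniformly to any inverse polynomial accuracy. Expanding the products leaves polynomially many terms $\theta\sin(at+\alpha\cdot x+c)$ with polynomial coefficients.

Let $\chi$ be the logistic function. It satisfies $|\chi(s)-1_{s\ge0}|\le e^{-|s|}$. Let $-R=s_0<\dots<s_m=R$ be a grid of step $\delta\le1$. The function
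\[
\sin s_0+\sum_{l=1}^m(\sin s_l-\sin s_{l-1})\,\chi\big((s-s_l)/\delta\big)
\]
is within $5\delta$ of $\sin s$ on $[-R,R]$ and is bounded by $5$ on $\R$. Substitute it for each sine. By Chebyshev's inequality for $at+\alpha\cdot W_t+c$, polynomial values of $R$ and $1/\delta$ make the total error at most $\varepsilon$. The resulting network has polynomial $q$ and $B$, and Corollary \ref{cor:shallow} applies.

\paragraph{Second part.} Suppose that such a solver exists and uses $n(d)$ trajectories. Choose $c$ such that $4(n(d)+1)d^{-c}\le1/8$ for large $d$. Given $n(d)+1$ samples $(x,y)$ of either kind in Assumption \ref{ass:clwe}, we run the following test.

Give each $x$ the label $\sign\sin(2\pi y)$, and join $0$ to $x$ by an independent Brownian bridge on the grid. This produces independent Brownian trajectories. Run the solver on the first $n(d)$ of them with their labels. On the last one, compute
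\[
\widehat g=\sum_i\widehat Z_{t_i}\cdot(W_{t_{i+1}}-W_{t_i}).
\]
Accept if $\sign\widehat g$ equals the last label. Reject otherwise, or if a computation exceeds its time bound.

If the second entries are uniform, the last label is a uniform sign independent of $\widehat g$. The test then accepts with probability at most $1/2$.

In the other case, suppose first that every label is exactly $g_v(x)$. By symmetry $\E g_v(W_1)=0$, so $g_v(W_1)=\int_0^1Z_t^*\cdot dW_t$. It\^o's isometry gives $\mathbf E\,\E|\widehat g-g_v(W_1)|^2\le1/4$. A wrong sign forces $|\widehat g-g_v(W_1)|\ge1$, so the test accepts with probability at least $3/4$. Finally, a shift by $s$ changes the square wave on a fraction at most $2|s|$ of its period. The noise therefore changes a given label with probability at most $4d^{-c}\E|e|\le4d^{-c}$. With the actual labels, the test accepts with probability at least $3/4-1/8=5/8$. Its advantage is at least $1/8$, which contradicts Assumption \ref{ass:clwe}. \hfill$\square$

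\end{document}
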